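# Setup times can save energy in server farms with dynamic batch services

Claude

*Autonomous unpublished manuscript*

**Abstract.** The setup time of a server is normally regarded as pure waste. We ask whether a faster setup is always better in the M/M/$c$/SET–BATCH/Dynamic queue of Le-Anh and Phung-Duc, in which setup times are exponential and a batch holds between $a$ and $b$ jobs. We let the number of servers grow at a fixed traffic intensity $\rho<1$, with an energy per batch that is affine in its size, and show that the answer is no whenever $a<b$. At any fixed setup rate $\alpha$, the mean batch size tends to $b$. If setups are much shorter than interarrival times, it tends to $\max(a,\rho b)$, and the power consumption is larger by a constant factor. For fixed $\alpha$, we prove that the scaled stationary distribution converges to that of a reflected diffusion. The mean queue length is asymptotic to $\gamma\sqrt{\eta\lambda/\alpha}$, where $\lambda$ is the arrival rate and $\eta=a(2b-a+1)/(2b)$. An entropy inequality gives $0.79<\gamma\le1$ for all parameters, and $\gamma=\sqrt{2/\pi}$ when $a=b$. For $a<b$, the mean setup time that minimizes power stays bounded away from zero. An explicit formula locates it asymptotically within a factor of 4.15, and this factor tends to one as $b/a\to\infty$.

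**Keywords:** Setup times; Dynamic batching; Many-server limit; Fisher information; Energy consumption

## 1. Introduction

Data centers have two common ways to reduce their energy use. They turn idle servers off, and they process jobs in batches so that a fixed energy cost is shared among several jobs [2]. The first measure has a price, because a server that is restarted draws power for a setup time without doing any work. It is therefore natural to make setups as short as possible.

The starting point of this paper is the work of Le-Anh and Phung-Duc [1], who combine the two measures. In their M/M/$c$/SET–BATCH/Dynamic model, a free server takes up to $b$ waiting jobs and turns off if fewer than $a$ are waiting. They compute the stationary distribution by a matrix geometric method. For a fixed batch size, their experiments show that power and delay decrease with the setup rate. For a dynamic batch size, they find that a small $a$ is preferable for slow setups and a large $a$ for fast ones.

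We ask whether a faster setup is always better in the dynamic model. There is a reason to doubt it. If a large system often has a short queue, it shuts servers down at a high rate. Setups must replace these servers, and unless setups are extremely fast, this requires many simultaneous setups and hence a long queue. Thus, setup times should keep the queue away from zero and fill the batches. We prove this and measure the effect. Our contributions, all for many servers at a fixed traffic intensity, are as follows.

1. For $a<b$ and setup rates bounded away from zero, batches are asymptotically full if and only if the mean setup time is much longer than the mean interarrival time. Nearly instantaneous setups waste a constant fraction of the power (Theorem 8).

2. For setup rates that converge to a positive limit, or diverge more slowly than the arrival rate, we obtain the limit of the stationary distribution and square-root laws for the performance measures (Theorems 6 and 9).

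3. An entropy inequality determines the constant in these laws within a factor of 1.27. We also find the constant exactly for fixed batches and in three limiting cases (Theorem 7).

4. For $a<b$, the optimal mean setup time is bounded away from zero, and we locate it explicitly (Theorem 10). We also prove a many-server version, for power and the energy–response time product, of the reversal in the best choice of $a$ observed in [1] (Corollary 11).

Section 2 reviews related works, and Section 3 defines the model. Sections 4 and 5 treat the stationary distribution and the performance measures. Section 6 gives numerical examples, and Section 7 concludes. Most proofs are in the appendices.

## 2. Related works

### 2.1. M/M/$c$ with setup

Without batches, Gandhi et al. [3] found a product form for infinitely many servers. The constant $\sqrt{2/\pi}$ below can be read from it when $a=b=1$ and $c=\infty$. For finite $c$, exact solutions are given by recursions [4, 5], which [1] extends to batches. Maccio and Down [6] showed that many control policies are equivalent and optimal to first order in our limiting regime. Williams et al. [7] determined the mean wait up to a constant factor for long deterministic setups, and noted that no comparable characterization was available for the finite-server exponential model. We know of no many-server limit theorem for the dynamic model.

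### 2.2. Batch services and forced idleness

Service in batches of size between $a$ and $b$ is the general bulk service rule of Neuts [8]. Deb and Serfozo [9] showed that it can be optimal for a batch server to wait. Inoue [2] proved that a single server with dynamic batching becomes more energy efficient as its load grows. In polling systems, longer setups can reduce waiting [10], but that effect comes from variability and not from batch formation.

### 2.3. Steady-state methods

We use drift identities and pass to a limiting adjoint relation, as in [11, 12]. The idea of bounding a Dirichlet form by an entropy balance comes from hydrodynamic limits [13]. The minimization of Fisher information under linear constraints is classical in statistics [14].

## 3. Model

We use the Markov chain of [1, Section 4.3], writing $a$ and $b$ for its $b_1$ and $b_2$, where $1\le a\le b$. In state $(i,j)$, there are $i\in\{0,\dots,c\}$ busy servers and $j\ge0$ waiting jobs. The number of servers in setup is
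$$S(i,j)=\min(k(j),c-i),\qquad k(j)=\lfloor (j+b-a)/b\rfloor .$$
Note that $k(j)\le j$ and $|k(j)-j/b|\le1$. The transitions are as follows.

| Event | New state | Rate |
|---|---|---|
| Arrival | $(i,j+1)$ | $\lambda$ |
| Service completion and new batch | $(i,(j-b)^+)$ | $i\mu\mathbf 1\{j\ge a\}$ |
| Service completion and shutdown | $(i-1,j)$ | $i\mu\mathbf 1\{j<a\}$ |
| Setup completion | $(i+1,(j-b)^+)$ | $\alpha S(i,j)$ |

These rates correspond to cancelling surplus setups without regard to their remaining times. The case $a=b$ is the fixed-batch model of [1].

Throughout, $a,b,\mu$ and $\rho\in(0,1)$ are fixed, $\lambda=\rho cb\mu$, and $c\to\infty$. The setup rate $\alpha=\alpha_c$ may depend on $c$. The chain is irreducible and positive recurrent [1]. Let $\mathcal G$ be its generator, $\pi$ its stationary distribution, and $(B,L)$ a stationary state, and write $S=S(B,L)$. The rates are bounded for each $c$, so $\mathrm E[\mathcal Gf]=0$ for every integrable $f$. Balancing the flows between neighboring values of $i$ gives, for every function $g$,
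$$\mu\,\mathrm E[Bg(B);L<a]=\alpha\,\mathrm E[Sg(B+1)].\tag{1}$$

Batches start at rate $\mu\mathrm E[B]$, so the mean batch size is $\bar b=\lambda/(\mu\mathrm E[B])\in[a,b]$. In particular, $\mathrm E[B]\ge R$, where $R=\rho c=\lambda/(b\mu)$. As in [1], the mean response time, the power consumption, and the energy–response time product are
$$\mathrm E[W]=\frac1\mu+\frac{\mathrm E[L]}\lambda,\qquad Cost=\mu(e_0+e_1\bar b)(\mathrm E[B]+\mathrm E[S]),\qquad \mathrm{ERP}=\mathrm E[W]\cdot Cost .$$
We allow any fixed $e_0,e_1>0$. Put $e_*=e_0+e_1b$. Full batches without setups would consume $Cost_0=\lambda e_*/b$, and
$$Cost-Cost_0=\mu e_0(\mathrm E[B]-R)+\mu(e_0+e_1\bar b)\mathrm E[S].\tag{2}$$

Two constants describe the batching rule:
$$\eta=\frac{a(2b-a+1)}{2b},\qquad \kappa=\frac{b+1}{2\eta}.$$
As $a$ goes from $1$ to $b$, $\eta$ increases strictly from $1$ to $(b+1)/2$, and $\kappa$ decreases from $(b+1)/2$ to $1$.

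Below, $C$ and $\delta$ denote positive constants independent of $c$, which may change from line to line. Estimates are meant for large $c$, and $x^-=\max(-x,0)$.

## 4. The many-server limit

### 4.1. Moment bounds

We first show that the number of busy servers is rarely far below $R$.

**Lemma 1.** *Let $X=b(B-R)/\sqrt\lambda$. For every sequence $\alpha_c$, we have $\mathrm E[e^{-X-L/\sqrt\lambda}]\le C$. If $\inf_c\alpha_c>0$, then also $\mathrm E[e^{-X}]\le C$.*

In the rest of this section, we assume that
$$\alpha/\lambda\to0,\qquad \mu/\alpha\to\varepsilon\in[0,\infty).\tag{3}$$
This includes every fixed $\alpha$. Define
$$n=\sqrt{\frac{(b+1)\lambda}{2\alpha}},\qquad \xi_c=\frac{b\mu(B-R)}{\alpha n},\qquad Y_c=\frac Ln .$$
We write $(\xi,y)$ for the corresponding coordinates of a state $(i,j)$. Then $n\to\infty$, and
$$\frac\lambda\alpha=\frac{2n^2}{b+1},\qquad \frac iR=1+\frac{(b+1)\xi}{2n}.\tag{4}$$
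One additional busy server increases $\xi$ by $\Delta=b\mu/(\alpha n)=O(1/n)$.

**Lemma 2.** *For all integers $p\ge1$ and $l\ge0$,*
$$\mathrm E[(|\xi_c|+Y_c)^p]\le C,\qquad n\,\mathrm E[(1+|\xi_c|)^p;L=l]\le C,\qquad \mathrm E\big[|bS/n-Y_c|^p\big]\to0 .$$

Both lemmas are proved in Appendix A.1. By Lemma 2, every subsequence has a further subsequence along which $(\xi_c,Y_c)$ converges, with all moments, to some $(\xi,Y)$. Lemmas 3–5 refer to such a subsequence.

### 4.2. Boundary part

Partial batches and shutdowns occur only when $j<b$. These states have vanishing probability, but they determine the boundary behavior of the limit. Let $\mathcal P$ be the class of smooth functions on $\mathbb R\times[0,\infty)$ that grow at most polynomially, together with all their derivatives. Let
$$h(l)=\min\{1,(l+b-a+1)/b\},\qquad l\ge0,$$
so that $\sum_{l<a}h(l)=\eta$.

**Lemma 3.** *For every $l\ge0$ and every $g\in\mathcal P$ depending only on $\xi$,*
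$$n\,\mathrm E[g(\xi_c);L=l]\to\kappa h(l)\,\mathrm E[Yg(\xi)].$$

**Lemma 4.** *Let $\mathcal Af=f_{yy}-(\xi+y)f_y+\varepsilon yf_\xi$. For every $f\in\mathcal P$,*
$$\mathrm E\big[\mathcal Af(\xi,Y)+Y(\kappa f_y-\varepsilon f_\xi)(\xi,0)\big]=0.\tag{5}$$

The proofs are in Appendix A.2. Write $m=\mathrm E[Y]$ and $v=\mathrm E[Y^2]$. Taking $f=y$, $y^2/2$, and $\xi y$ in (5), we obtain
$$\mathrm E[\xi]=(\kappa-1)m,\qquad \mathrm E[\xi Y]=1-v,\qquad \mathrm E[\xi^2]=(\kappa-1)(1-v)+\varepsilon v.\tag{6}$$

### 4.3. An entropy inequality

Equations (6) do not determine $m$. We obtain the missing information by using $\log(\pi/h)$ itself as a test function.

**Lemma 5.** *Let $g$ be smooth on $\mathbb R\times[0,\infty)$, with $g$ and $g_y$ of polynomial growth. Put $\Lambda(g)=\mathrm E[g_y(\xi,Y)+\kappa Yg(\xi,0)]$. Then*
$$\Lambda(g)^2\le(1+\kappa-\kappa v)\,\mathrm E[g(\xi,Y)^2].\tag{7}$$

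The proof is in Appendix A.3. Inequality (7) is the dual form of a bound on the Fisher information of the limit law in the direction $y$. Taking $g=y$ gives $1\le(1+\kappa-\kappa v)v$, that is, $(\kappa v-1)(v-1)\le0$. Hence
$$1/\kappa\le v\le1,\qquad \Lambda(g)^2\le\kappa\,\mathrm E[g^2].\tag{8}$$
Taking $g=ye^{-ty}$ in (8) and letting $t\to\infty$ also shows that $\mathrm P(Y=0)=0$.

### 4.4. The limit distribution

Let $r(z)=1/\int_0^\infty e^{-zy-y^2/2}dy$ be the hazard rate of the standard normal distribution.

**Theorem 6.** *Under (3), $(\xi_c,Y_c)$ converges in distribution, with all moments, to a law that depends only on $(\kappa,\varepsilon)$.*

*If $\varepsilon>0$, this law is the unique invariant distribution of*
$$d\xi=\varepsilon Y\,dt-\frac\varepsilon\kappa\,dI,\qquad dY=-(\xi+Y)\,dt+\sqrt2\,dZ+dI,\qquad Y\ge0.\tag{9}$$
*Here $Z$ is a standard Brownian motion, and $I$ is continuous, nondecreasing, and increases only when $Y=0$.*

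*If $\varepsilon=0$, then $\xi$ equals the unique root $z$ of $\kappa z=(\kappa-1)r(z)$, and $Y$ has density $r(z)e^{-zy-y^2/2}$.*

The proof is in Appendix A.4. We can now define
$$\gamma=\gamma(\kappa,\varepsilon)=\sqrt\kappa\,\mathrm E[Y].$$
Let $-z_0=-1.01879\ldots$ be the largest zero of the derivative of the Airy function $\mathrm{Ai}$, and let $\gamma_0=(16z_0^3/27)^{1/2}=0.7916\ldots$.

**Theorem 7.**

1. *For all parameters, $\gamma_0\le\gamma\le1$.*
2. *If $a=b$, then $Y$ is standard half-normal and $\gamma=\sqrt{2/\pi}$ for every $\varepsilon$.*
3. *We have $\gamma(\kappa,0)=r(z)/\sqrt\kappa$. For fixed $\kappa$, $\gamma(\kappa,\varepsilon)\to\sqrt{2/\pi}$ as $\varepsilon\to\infty$.*
4. *If $\kappa>1+4\varepsilon$, then $\gamma\ge\sqrt\kappa/(2+\sqrt{\kappa+1+2\varepsilon})$. Thus, $\gamma\to1$ as $\kappa\to\infty$, uniformly for bounded $\varepsilon$.*

In particular, the upper bound in part 1 is best possible, and the lower bound cannot be raised above $\sqrt{2/\pi}=0.7978\ldots$.

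*Proof of part 1.* Taking $g=1$ in (8) gives $\kappa^2m^2\le\kappa$, which is the upper bound.

For the lower bound, let $w(y)=-\mathrm{Ai}'(y-z_0)/\mathrm{Ai}(y-z_0)$. This function is smooth on $[0,\infty)$ and grows like $\sqrt y$. It satisfies $w(0)=0$ and $w'-w^2=z_0-y$. By (8), $2\Lambda(g)-\mathrm E[g^2]\le\kappa$. For $g(y)=2t\,w(ty)$ with $t>0$, this reads
$$4t^2(z_0-tm)\le\kappa .$$
Choosing $t=2z_0/(3m)$ gives $\kappa m^2\ge16z_0^3/27$. ∎

The other parts are proved in Appendix A.5.

## 5. Performance measures

### 5.1. Mean batch size and power consumption

**Theorem 8.** *Let $a<b$ and $\inf_c\alpha_c>0$.*

1. *If $\alpha/\lambda\to0$, then $\bar b\to b$, $\ Cost/\lambda\to e_1+e_0/b$, and $\mathrm E[W]\to1/\mu$.*
2. *If $\liminf\alpha/\lambda>0$, then $\limsup\bar b<b$.*
3. *If $\alpha/\lambda\to\infty$, then $\bar b\to\max(a,\rho b)$ and $Cost/\lambda\to e_1+e_0/\max(a,\rho b)$.*

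The proof is in Appendix B.1. We always have $\mathrm E[W]\ge1/\mu$. Hence, in a sufficiently large system, any fixed mean setup time beats nearly instantaneous setups by a constant factor in both power and ERP.

### 5.2. Square-root laws

**Theorem 9.** *Under (3),*
$$\mathrm E[L]\sim\gamma\sqrt{\frac{\eta\lambda}\alpha},\qquad \mathrm E[S]\sim\frac{\mathrm E[L]}b,\qquad \mathrm E[B]-R=(\kappa-1+o(1))\frac\alpha\mu\mathrm E[S].$$

*Proof.* By Theorem 6, $\mathrm E[L]\sim nm=\gamma n/\sqrt\kappa$, and $n^2/\kappa=\eta\lambda/\alpha$. The second relation follows from Lemma 2. The third follows from $\mathrm E[B]-R=\alpha n\mathrm E[\xi_c]/(b\mu)$ and (6). ∎

For $a=1$, the mean wait is therefore asymptotically between $0.79$ and $1$ times $1/\sqrt{\lambda\alpha}$, whatever the values of $b$ and $\mu$. The last relation explains why speed has a cost. On average, each completed setup is accompanied by $(\kappa-1)b$ unused places in partial batches.

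### 5.3. The optimal setup rate

Let $D_1=Cost-Cost_0$ and $D_2=\mu\,\mathrm{ERP}-Cost_0=D_1+\mu\,Cost\,\mathrm E[L]/\lambda$. Minimizing $D_1$ minimizes power, and minimizing $D_2$ minimizes ERP. If $\alpha_c\to\alpha\in(0,\infty)$, then (2) and Theorem 9 give
$$\frac{D_\omega}{\sqrt\lambda}\to\frac{\gamma(\kappa,\mu/\alpha)}b\sqrt{\frac\eta\alpha}\,\big[e_0(\kappa-1)\alpha+\omega e_*\mu\big],\qquad\omega=1,2.\tag{10}$$
For $a<b$, define
$$\alpha_\omega^\circ=\frac{\omega e_*\mu}{e_0(\kappa-1)},\qquad A_\omega=\frac2b\sqrt{\omega e_0e_*\mu\eta(\kappa-1)} .$$

**Theorem 10.** *Let $a<b$ and $\omega\in\{1,2\}$. Suppose that $\alpha_c$ minimizes $D_\omega$ over all positive setup rates, up to an error $o(\sqrt\lambda)$. Then*
$$\frac{\alpha_\omega^\circ}{4.15}\le\liminf\alpha_c\le\limsup\alpha_c\le4.15\,\alpha^\circ_\omega,$$
*and all limit points of $D_\omega/\sqrt\lambda$ lie in $[\gamma_0A_\omega,A_\omega]$. If $b/a\to\infty$ with $e_0,e_1$ fixed, both $4.15$ and $\gamma_0$ can be replaced by numbers tending to one.*

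The proof is in Appendix B.2.

### 5.4. The minimum batch size

**Corollary 11.** *Fix $b\ge2$. Each of the following holds for a fixed $\alpha$ and all sufficiently large $c$.*

1. *If $\alpha$ is small enough, then $a=1$ minimizes $Cost$, $\mathrm E[W]$, and $\mathrm{ERP}$.*
2. *If $\alpha$ is large enough, then $a=b$ minimizes $Cost$ and $\mathrm{ERP}$.*
3. *For every $\alpha$, if $b\ge3$, then $\mathrm E[W]$ is smaller for $a=1$ than for $a=b$.*

*Proof.* As $\alpha\to0$, we have $\gamma\to\sqrt{2/\pi}$ for each $a$. The limits of $D_\omega/\sqrt\lambda$ and $\mathrm E[L]/\sqrt\lambda$ then depend on $a$, to leading order, only through the factor $\sqrt\eta$, which is strictly increasing in $a$. As $\alpha\to\infty$, the limit in (10) tends to zero if $a=b$ and to infinity otherwise. Finally, $\gamma\sqrt\eta$ is at most $1$ for $a=1$, and equals $\sqrt{(b+1)/\pi}$ for $a=b$. ∎

## 6. Numerical examples

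We evaluate the limiting formulas for the parameters of [1], namely $b=5$, $1/\mu=1$ s, $e_0=0.15503$, and $e_1=0.04419$. The power ratio is the limit in Theorem 8(3) divided by that in Theorem 8(1).

| $a$ | $\kappa$ | Power ratio, $\rho=0.7$ | Power ratio, $\rho=0.2$ | $1/\alpha_1^\circ$ (s) |
|---|---|---|---|---|
| 1 | 3.00 | 1.18 | 2.65 | 0.82 |
| 2 | 1.67 | 1.18 | 1.62 | 0.27 |
| 3 | 1.25 | 1.18 | 1.27 | 0.10 |
| 4 | 1.07 | 1.10 | 1.10 | 0.03 |

For $a=1$, making setups nearly instantaneous raises the limiting power by 18% at $\rho=0.7$ and by 165% at $\rho=0.2$. For $a=1$ and $b\to\infty$, the mean setup time that minimizes power approaches $e_0/(2e_1\mu)$, about 1.75 mean service times.

## 7. Conclusions

In a large server farm with dynamic batching and a fixed traffic intensity, setup times also act as a batching mechanism. Slow setups leave many servers starting up, and fast setups produce many partial batches. The best mean setup time lies between these extremes and does not vanish as the farm grows.

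We have not found a closed form for $\gamma$ when $a<b$ and $0<\varepsilon<\infty$. The results also rely on exponential setup and service times, with a service rate independent of the batch size. Deterministic setups and size-dependent service times would require a different analysis.

## Appendix A. Proofs of Section 4

### A.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $s=\sqrt\lambda$. For $K\in[1,\infty]$, define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{1,(K+1-t)^+\}$. Let $U=X+\psi(j/s)$, and abbreviate $\psi'(j/s)$ to $\psi'$. The increment of $U$ is at least

- $\psi'/s-1/s^2$ at an arrival;
- $-b\psi'/s-b^2/s^2$ at a service completion of either kind;
- $(b/s)(1-\psi'-b/s)^+$ at a setup completion.

Since $b\mu i-\lambda=\mu sX$, it follows that
$$e^U\mathcal Ge^{-U}\le\mu\psi'X+C_0-\frac{\alpha bS}{4s}\mathbf 1\{\psi'\le\tfrac12\},\tag{A.1}$$
where $C_0$ does not depend on $K$ or $\alpha$.

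For $K=\infty$, we have $\psi'=1$ and $X\le U$. Thus, $\mathcal Ge^{-U}\le(\mu U+C_0)e^{-U}\le C-e^{-U}$. Taking expectations proves the first claim.

If $\alpha\ge\alpha_0>0$, choose a finite $K\ge1$ with $\alpha_0K/8\ge C_0+1$. When $X\le0$ and $\psi'\le1/2$, we have $S\ge\min(Ks/b-1,c-R)\ge Ks/(2b)$. Therefore, whatever the value of $\psi'$, the right side of (A.1) is at most $-1$ for $X\le-2(C_0+1)/\mu$. For all other $X$, the quantity $(\mu X^++C_0+1)e^{-X}$ is bounded. Again $\mathcal Ge^{-U}\le C-e^{-U}$, and the second claim follows because $\psi\le K+1$. ∎

We next record a comparison. For $l\ge a$, the balance equation at $(i,(l-b)^+)$ gives $i\mu\,\pi(i,l)\le(\lambda+c\mu+\alpha l)\,\pi(i,(l-b)^+)$. Iterating, we obtain
$$\pi(i,l)\le C_l\sum_{j<a}\pi(i,j)\qquad\text{if } i\ge R/2\text{ and }\alpha\le\lambda.\tag{A.2}$$

*Proof of Lemma 2.* By (3), $\alpha\ge\alpha_0>0$. Hence $n^2\le C\lambda$ and $\xi_c^-\le CX^-$. Lemma 1 then bounds all moments of $\xi_c^-$. It also shows that $\mathrm P(B<(1-t)R)$ is exponentially small in $\sqrt\lambda$ for each $t>0$.

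*Step 1: a crude bound.* Choose $M>0$ with $\alpha_0(b+M)>\mu b$. Then choose $\theta>0$ so small that
$$\alpha_0(1-e^{-\theta(b+M)})\ge\mu(1-e^{-\theta b}),\qquad \rho b(e^\theta-1)<1-e^{-\theta b}.$$
Let $f=e^{\theta(j+M(c-i))}$. For $j\ge bc$, we have $S=c-i$, and so $\mathcal Gf\le-\delta\lambda f$. For $j<bc$, we have $f\le e^{\theta(b+M)c}$ and $\mathcal Gf\le C\lambda f$, since setups decrease $f$. The Foster–Lyapunov bound gives $\mathrm E[f]\le Ce^{\theta(b+M)c}$. Hence $\mathrm E[L^p]\le Cc^p$.

*Step 2: the queue.* If $i>(R+c)/2$, then $\xi\ge\delta n$ by (4). Otherwise, $b(c-i)/n\ge\delta n$. Considering the two possible values of $S$, we get
$$\xi+bS/n\ge\min(y,\delta n)-\xi^--1 .$$
Let $f=y^{p+1}/(p+1)$. For $j\ge b$, Taylor's formula gives $\alpha^{-1}\mathcal Gf\le-y^p(\xi+bS/n)+C(1+y)^p$. For $j<b$, we have $\alpha^{-1}\mathcal Gf\le C$. Thus,
$$\mathrm E[Y_c^p\min(Y_c,\delta n)]\le\mathrm E[Y_c^p(\xi_c^-+C)]+C .$$
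The event $\{\xi_c^->\delta n/2\}$ has exponentially small probability. By Step 1 and the Cauchy–Schwarz inequality, it contributes $o(1)$ to the right side. Off this event,
$$y^p(\xi^-+C)\le\tfrac34y^p\min(y,\delta n)+C'(1+\xi^-)^{p+1}$$
for large $n$, as is seen by comparing $y$ with $\frac43(\xi^-+C)$. Therefore, $\mathrm E[Y_c^p]\le C$.

*Step 3: the busy servers.* Let $g(\xi)=(\xi^+)^p$ and $f=g(\xi)y$. Since $S\le ny$,
$$\alpha^{-1}\mathcal Gf\le-(\xi^+)^{p+1}+\frac{b\mu i}{\alpha n}g(\xi)\mathbf 1\{j<b\}+Cy^2(1+\xi^+)^{p-1}.$$
By (A.2) and (1), the mean of the middle term is at most $Cn^{-1}\mathrm E[Sg(\xi_c+\Delta)]\le C\,\mathrm E[Y_c(1+\xi_c^+)^p]$. Young's inequality and Step 2 now bound $\mathrm E[(\xi_c^+)^{p+1}]$. This proves the first assertion.

*Step 4: the remaining assertions.* The event $\{B<R/2\}$ is negligible in the second assertion. On its complement, (A.2) and (1) give the bound
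$$C(n\alpha/\lambda)\,\mathrm E[S(2+|\xi_c|)^p]\le Cn^2\alpha/\lambda\le C .$$
Finally, $S\ne k(L)$ implies $B+L>c$, and hence $\xi_c\ge\delta n$ or $Y_c\ge\delta n$. This event has vanishing probability. The third assertion follows from $|bk(L)/n-Y_c|\le b/n$, $\ S\le nY_c$, and the moment bounds. ∎

### A.2. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* By linearity, we may assume $g\ge0$. By Lemma 2, we may pass to a further subsequence along which $n\mathrm E[g(\xi_c);L=l]\to q_l$ for every $l$.

Apply $\mathrm E[\mathcal Gf]=0$ to $f=g(\xi)\mathbf 1\{j\le l\}$, and multiply by $nb/\lambda$. By Lemma 2, setups contribute $O(\alpha/\lambda)$, shutdowns contribute $O(\Delta)$, and replacing $i$ by $R$ in the service rate costs $O(1/n)$. Hence
$$bq_l=\sum_{j=\max(a,l+1)}^{l+b}q_j,\qquad l\ge0 .$$

These are the cut equations of the chain that moves from $j$ to $j+1$ at rate $b$, and from $j\ge a$ to $(j-b)^+$ at rate $1$. This chain is irreducible. It is also recurrent, because it has bounded jumps and zero drift for $j\ge b$. Its invariant measure is therefore unique up to a factor. Since $h$ satisfies the equations, $q_l=th(l)$ for some $t\ge0$.

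Multiplying (1) by $nb/\lambda$ and using (4) gives $t\eta=\frac{b+1}2\mathrm E[Yg(\xi)]$. Thus, $t=\kappa\mathrm E[Yg(\xi)]$ for every choice of the further subsequence. ∎

*Proof of Lemma 4.* Equation (5) is trivial for functions of $\xi$ alone, so we may assume $f(\xi,0)=0$. In this proof, the constants in error terms may grow polynomially in $(\xi,y)$.

For $j\ge b$, Taylor's formula and (4) give
$$\alpha^{-1}\mathcal Gf=f_{yy}-\xi f_y+\frac{bS}n\Big(\frac\mu\alpha f_\xi-f_y\Big)+O(1/n).$$
By Lemma 2, these states contribute $\mathrm E[\mathcal Af]$ in the limit.

For $j<b$, a shutdown changes $f$ by only $O(\Delta/n)$, since $f(\xi,0)=0$. Hence
$$\alpha^{-1}\mathcal Gf=\frac{2n}{b+1}\Big(1-\frac jb\mathbf 1\{j\ge a\}\Big)f_y(\xi,0)+O(1).$$
Moreover,
$$\sum_{j<b}h(j)\Big(1-\frac jb\mathbf 1\{j\ge a\}\Big)=\eta+\frac{(b-a)(b-a+1)}{2b}=\frac{b+1}2 .$$
By Lemmas 2 and 3, these states contribute $\kappa\mathrm E[Yf_y(\xi,0)]$. ∎

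### A.3. Proof of Lemma 5

By a cutoff argument, we may assume that $g$ has compact support. Write $q(x,x')$ for the transition rates and $q(x)$ for the total rate out of $x$. Regard $h$ as a function of the state, and put $u=\pi/h$. With $\Psi(t)=t-1-\log t\ge0$, define
$$\mathcal E=\sum_{x\ne x'}\pi(x)q(x,x')\,\Psi\big(u(x')/u(x)\big).$$
We bound $\mathcal E/\alpha$ from both sides.

*Upper bound.* Since $\mathrm E[L]<\infty$, the distribution $\pi$ has finite entropy. Thus, $\log u$ is integrable, and the logarithmic terms sum to $-\mathrm E[\mathcal G\log u]=0$. What remains is $\mathcal E=\mathrm E[H(B,L)]$, where
$$H(x')=\frac1{h(x')}\sum_{x\ne x'}h(x)q(x,x')-q(x').$$

We compute $H(i,j)$ by type of transition, with the convention $h(-1)=0$. Checking the cases $j=0$, $\,1\le j<a$, and $j\ge a$ shows that
$$\sum_{l\ge a:\,(l-b)^+=j}h(l)-h(j)\mathbf 1\{j\ge a\}=b\,(h(j)-h(j-1)).$$
Consequently, arrivals and service completions with a new batch together contribute $(b\mu i-\lambda)(h(j)-h(j-1))/h(j)$. Shutdowns contribute at most $\mu\mathbf 1\{j<a\}$. Since $S(i-1,j+b)=S(i,j)+1$ for $i\ge1$, setups contribute at most $\alpha$ when $j\ge a$. They contribute at most $C\alpha$ when $j<a$. Therefore,
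$$\frac{H(i,j)}\alpha\le1+n\xi\,\frac{h(j)-h(j-1)}{h(j)}+C\mathbf 1\{j<a\}.$$
The increments of $h$ vanish for $j\ge a$ and sum to one. Lemma 3 and (6) give
$$\limsup\mathcal E/\alpha\le1+\kappa\mathrm E[\xi Y]=1+\kappa-\kappa v.\tag{A.3}$$

*Lower bound.* For $\theta<1$ and $t>0$, minimization over $t$ shows that
$$\Psi(t)\ge\theta(t-1)+\theta+\log(1-\theta).$$
For fixed $i$, write $g_j=g(\xi,j/n)$ and $\pi_j=\pi(i,j)$. We apply this inequality with $\theta=g_j/n$ to arrivals from $j\ge a$, and with $\theta=-bg_j/n$ to service completions from $j\ge a+b$. We discard all other terms of $\mathcal E$. For the retained transitions, $h=1$ at both ends and $\theta+\log(1-\theta)=-\theta^2/2+O(n^{-3})$.

Summation by parts gives
$$\sum_{j\ge a}g_j(\pi_{j+1}-\pi_j)=-\sum_{j>a}(g_j-g_{j-1})\pi_j-g_a\pi_a,$$
$$\sum_{j\ge a+b}g_j(\pi_{j-b}-\pi_j)=\sum_{j\ge a+b}(g_{j+b}-g_j)\pi_j+\sum_{j=a}^{a+b-1}g_{j+b}\pi_j .$$
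After summation over $i$ and multiplication by $n$, these expressions tend to $-\Lambda(g)$ and $b\Lambda(g)$ by Lemma 3. Also, $i/R\to1$ uniformly on the support of $g$.

By (4), the limiting contribution of the arrivals to the lower bound for $\mathcal E/\alpha$ is $(-2\Lambda(g)-\mathrm E[g^2])/(b+1)$. That of the service completions is $b$ times as large. Together with (A.3), this gives
$$-2\Lambda(g)-\mathrm E[g^2]\le1+\kappa-\kappa v .$$
Replacing $g$ by $tg$ and optimizing over $t\in\mathbb R$ proves (7). ∎

### A.4. Proof of Theorem 6

By Lemma 2, it suffices to identify an arbitrary subsequential limit.

*The case $\varepsilon=0$.* Use $f=\varphi(\xi)\int_0^ye^{-tu}du$ in (5), with $\varphi\in C_c^\infty(\mathbb R)$ and $t\ge0$. Almost surely, the conditional transform $\ell(t)=\mathrm E[e^{-tY}\mid\xi]$ satisfies
$$\ell'(t)=(t+\xi)\ell(t)-\kappa\mathrm E[Y\mid\xi],\qquad\ell(0)=1.\tag{A.4}$$
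Its solution is
$$\ell(t)=e^{\xi t+t^2/2}\Big(1-\kappa\mathrm E[Y\mid\xi]\int_0^te^{-\xi u-u^2/2}du\Big).$$
Boundedness forces $\kappa\mathrm E[Y\mid\xi]=r(\xi)$, and then $\ell$ is the transform of the density $r(\xi)e^{-\xi y-y^2/2}$. The mean of this density is $r(\xi)-\xi$, which is positive and decreasing in $\xi$. Hence $\xi=(\kappa-1)(r(\xi)-\xi)$, and this equation has exactly one root.

*The case $\varepsilon>0$: invariance.* We use Echeverría's theorem [15, Theorem 4.9.17]. Let $\mathcal A$ be an operator on $C_0(E)$, where $E$ is locally compact and separable. Suppose that its domain is a dense algebra and that it satisfies the positive maximum principle. Then every probability law that annihilates the range of $\mathcal A$ is the marginal law of a stationary solution of the martingale problem.

Take as domain the smooth, compactly supported functions on the half-plane with $\kappa f_y=\varepsilon f_\xi$ at $y=0$. This is an algebra. It is dense, because it contains all smooth, compactly supported functions of $(V,y^2)$, where $V=\kappa\xi/\varepsilon+y$. At a boundary maximum, $f_\xi=0$, so $f_y=0$ and $f_{yy}\le0$. The positive maximum principle follows. By (5), there is a stationary solution with the law of $(\xi,Y)$ as its marginal.

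The drift is linear, so cutoffs show that this solution has a càdlàg version [15, Theorem 4.3.8]. They also show that $M^f=f-\int\mathcal Af\,dt$ is a local martingale for every smooth function $f$ of $(V,y^2)$. The covariations are $\langle M^f,M^g\rangle=2\int f_yg_y\,dt$. Functions of $V$ alone show that $Z=(M^V-M^V(0))/\sqrt2$ is a standard Brownian motion. For $\psi(y)=\sqrt{y^2+\delta^2}$, the covariations give
$$d\psi(Y)=-(\xi+Y)\psi'(Y)\,dt+\sqrt2\,\psi'(Y)\,dZ+\psi''(Y)\,dt .$$

Now let $\delta\to0$. Since $\mathrm P(Y=0)=0$, we obtain the second equation of (9), with $I=\lim\int\psi''(Y)\,dt$. This process is continuous, nondecreasing, and constant while $Y>0$. The first equation of (9) follows from $\xi=\varepsilon(V-Y)/\kappa$.

By the Lipschitz property of the one-dimensional reflection map and Gronwall's inequality, (9) has a unique solution, which depends continuously on the initial state and the driving path. Thus, our limit law is invariant for (9).

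*The case $\varepsilon>0$: uniqueness.* If there were two invariant laws, there would be two mutually singular ones. Choose $\xi^*$ so large that both give positive mass to $\{\xi<\xi^*\}$. From any $(\xi_0,y_0)$ in this set, choose a smooth path $y(t)$, positive on $(0,1]$, with
$$y(0)=y_0,\qquad y(1)=1,\qquad \varepsilon\int_0^1y(t)\,dt=\xi^*-\xi_0 .$$
It yields a solution of (9) with $I=0$ for a suitable continuous driving path. Since Wiener measure has full support, $(\xi^*,1)$ belongs to the support of both laws.

Fix a small $t>0$. Started near $(\xi^*,1)$, the process agrees up to time $t$ with the unreflected linear diffusion, with probability at least $9/10$. The latter has a nondegenerate Gaussian law at time $t$, whose mean is continuous in the initial state and whose covariance is fixed. Thus, all time-$t$ transition laws from a small neighborhood of $(\xi^*,1)$ are within total variation distance $1/4$ of one common law. A set separating the two invariant laws would have measure both at least $3/4$ and at most $1/4$ under this law, a contradiction. ∎

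### A.5. Proof of Theorem 7, parts 2–4

*Part 2.* If $\kappa=1$, then $v=1$ by (8). The nonnegative quadratic $t\mapsto\mathrm E[(Y+tg)^2]-\Lambda(y+tg)^2$ therefore vanishes at zero, so $\Lambda(g)=\mathrm E[Yg]$. For $g=e^{-ty}$, this says that $\ell(t)=\mathrm E[e^{-tY}]$ satisfies $\ell'=t\ell-m$. Solving as for (A.4), we find that $Y$ is standard half-normal.

*Part 3.* The value at $\varepsilon=0$ was obtained in Appendix A.4. Let $\varepsilon\to\infty$ and put $x=\xi/\sqrt\varepsilon$. By (6) and (8), the second moments of $(x,Y)$ stay bounded. Consider a subsequential limit, again denoted by $(x,Y)$. First moments converge, and the second inequality of (8) passes to the limit when $g$ and $g_y$ are bounded. As before, $\mathrm P(Y=0)=0$.

Dividing (5) by $\sqrt\varepsilon$ gives $\mathrm E[Yf_x-xf_y]=0$ for smooth $f$ with compact support in the open half-plane. In polar coordinates, this means that the angle is uniform on $(0,\pi)$ and independent of the radius $T$.

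Take $g=\varphi(x)\chi(y/\delta)$, where $\varphi\in C_c^\infty(0,\infty)$, $\chi\in C_c^\infty[0,\infty)$, and $\chi(0)=1$. As $\delta\to0$, we have $\mathrm E[g^2]\to0$, and so $\Lambda(g)\to0$. Integrating over the angle gives
$$\mathrm E[g_y]\to-\mathrm E\Big[\frac{\varphi(T)}{\pi T}\Big],\qquad \mathrm E[Y\varphi(x)]=\frac1\pi\int_0^\infty\varphi(t)\,\mathrm P(T>t)\,dt .$$
Hence $T$ has density $\kappa t\,\mathrm P(T>t)$, so $\mathrm P(T>t)=e^{-\kappa t^2/2}$. It follows that $\mathrm E[Y]=(2/\pi)\mathrm E[T]=\sqrt{2/(\pi\kappa)}$.

*Part 4.* Put $m_3=\mathrm E[Y^3]$ and $F=\mathrm E[\xi^-Y^2]$. We use $f=y^3/3$, $\ \xi y^2/2$, and $(\xi^-)^2y$ in (5). The last function is allowed after mollification, because (5) contains only one derivative in $\xi$. We obtain
$$m_3=2m-\mathrm E[\xi Y^2],\qquad \mathrm E[\xi^2Y]=(\kappa-3)m+(1+\varepsilon/2)m_3,$$
$$\mathrm E[(\xi^-)^3]+(\kappa-1)\mathrm E[(\xi^-)^2Y]=2\varepsilon F .$$
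The Cauchy–Schwarz inequality and the third identity give $F^2\le\mathrm E[(\xi^-)^2Y]\,m_3\le Fm_3/2$. The first identity then gives $m_3\le2m+m_3/2$. Thus, $m_3\le4m$ and $v\le\sqrt{mm_3}\le2m$. Finally,
$$1=v+\mathrm E[\xi Y]\le2m+\sqrt{m\,\mathrm E[\xi^2Y]}\le m\big(2+\sqrt{\kappa+1+2\varepsilon}\big).\qquad∎$$

## Appendix B. Proofs of Section 5

### B.1. Proof of Theorem 8

*Part 1.* Passing to subsequences, we may assume (3). Lemma 2 and (4) give $\mathrm E[B]/R\to1$ and $\mathrm E[S]\le\mathrm E[L]=O(\sqrt\lambda)$. All three limits follow.

*Part 2.* Suppose that $\bar b\to b$ along a subsequence. Then $\mathrm E[B]/R\to1$. Since $\mathrm E[(R-B)^+]=O(\sqrt\lambda)$ by Lemma 1, we have $B/R\to1$ in probability. By (1),
$$\mu c\,\mathrm P(L<a)\ge\alpha\mathrm E[S]\ge\alpha\big(\mathrm P(L\ge a)-\mathrm P(B=c)\big).$$
As $\alpha\ge\delta\lambda$, the probability $\mathrm P(L<a)$ is bounded away from zero.

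For $l<a$, the flow $\lambda\mathrm P(L=l)$ equals the rate of batch starts from queue lengths in $[a,l+b]$, which is nondecreasing in $l$. Hence $\mathrm P(L=a-1)\ge\delta$. By the balance equations at the states $(i,a)$, batches of size $a$ start at rate
$$\sum_i\pi(i,a)\big(i\mu+\alpha S(i,a)\big)\ge\lambda\sum_i\pi(i,a-1)\frac{i\mu}{\lambda+i\mu}\ge\delta\lambda .$$
The total rate of batch starts is at most $\lambda$. Since $a<b$, this contradicts $\bar b\to b$.

*Part 3.* By (1), $\mathrm P(L\ge a,B<c)\le\mathrm E[S]\le\mu c/\alpha\to0$. Fix $0<t<\min(1,\rho b/a)$ and let
$$u=\big(atc-ai-\min(j,a)\big)^+ .$$
The quantity $ai+\min(j,a)$ does not decrease at a setup completion. It decreases by at most $a$ at a service completion, and increases by $\mathbf 1\{j<a\}$ at an arrival. Since $u>0$ implies $i<tc$,
$$\mathcal Gu^2\le-2(\lambda-atc\mu)u+2ac\lambda\mathbf 1\{j\ge a,\ i<c\}+C\lambda .$$
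Thus, $\mathrm E[u]=o(c)$ and $\liminf\mathrm E[B]/c\ge t$. On the other hand, $\mathrm E[B]\le c\min(1,\rho b/a)$, because $\bar b\ge a$. Hence $\mathrm E[B]/c\to\min(1,\rho b/a)$, which gives both limits. ∎

### B.2. Proof of Theorem 10

We first exclude very slow setups.

**Lemma 12.** *If $\alpha_c\to0$, then $(\mathrm E[B]-R+\mathrm E[S])/\sqrt\lambda\to\infty$.*

*Proof.* Put $s=\sqrt\lambda$, and suppose that $\mathrm E[B]-R$ and $\mathrm E[S]$ are $O(s)$ along a subsequence. Considering the two possible values of $S$ gives
$$(R-B)^+\le S+1+(s/b)(X+L/s)^- .$$
By Lemma 1, $\mathrm E|B-R|=O(s)$. Hence $S<c-B$, and so $S=k(L)$, with probability tending to one. It follows that $L/s$ is tight.

Lemma 1 also shows that $\mathrm P(B<R/2,L<b)$ is exponentially small in $s$. By (A.2) and (1), $\mathrm P(B\ge R/2,L<b)\le C\alpha\mathrm E[S]/\lambda$. Thus, $\mathrm P(L<b)=o(1/s)$.

Fix $\theta\ne0$, write $\iota=\sqrt{-1}$, and let
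$$f(i,j)=\frac{e^{\iota\theta j/s}}{d(i)},\qquad d(i)=\lambda(e^{\iota\theta/s}-1)+i\mu(e^{-\iota\theta b/s}-1).$$
We have $|d(i)|\ge\lambda(1-\cos(\theta/s))\ge\theta^2/3$ and $|d(i+1)-d(i)|=O(1/s)$. Hence every transition changes $f$ by $O(1/s)$. Therefore, $\mathcal Gf=e^{\iota\theta j/s}+O(\alpha S/s)$ for $j\ge b$, and $\mathcal Gf=O(s)$ for $j<b$.

Taking expectations gives $\mathrm E[e^{\iota\theta L/s}]\to0$ for every $\theta\ne0$. This contradicts tightness. ∎

*Proof of Theorem 10.* The limit in (10) can be written as
$$\frac{\gamma A_\omega}2\Big(\sqrt{\alpha/\alpha_\omega^\circ}+\sqrt{\alpha_\omega^\circ/\alpha}\Big).\tag{B.1}$$
Comparison with the fixed rate $\alpha_\omega^\circ$ shows that $D_\omega\le(A_\omega+o(1))\sqrt\lambda$ along the given sequence.

By (2), $D_\omega\ge\mu e_0(\mathrm E[B]-R+\mathrm E[S])$. This excludes three kinds of subsequences.

- Subsequences with $\alpha_c\to0$ are excluded by Lemma 12.
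- If $\liminf\alpha_c/\lambda>0$, then $\mathrm E[B]-R\ge\delta\lambda$ by Theorem 8(2).
- If $\alpha_c\to\infty$ and $\alpha_c/\lambda\to0$, then $\mathrm E[B]-R\ge\delta\sqrt{\lambda\alpha_c}$ by Theorem 9.

Every limit point $\alpha$ therefore lies in $(0,\infty)$, and (B.1) is at most $A_\omega$ there. Since $\gamma\ge\gamma_0$, (B.1) is at least $\gamma_0A_\omega$, and
$$\sqrt{\alpha/\alpha_\omega^\circ}+\sqrt{\alpha_\omega^\circ/\alpha}\le2/\gamma_0<2.527 .$$
This implies $1/4.15\le\alpha/\alpha_\omega^\circ\le4.15$.

Finally, $\kappa-1\le b/2$, so these limit points satisfy $\varepsilon=\mu/\alpha\le4.15\,e_0/(2e_1)$. As $b/a\to\infty$, we have $\kappa\ge(b+1)/(2a)\to\infty$. By Theorem 7(4), the preceding paragraph then holds with $\gamma_0$ replaced by a number tending to one. ∎
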